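# Characterizing the Learning Rate of Diffusion Models via Ratio-Based Approximation with SignReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal denoiser of a diffusion model is a ratio $f_1/f_2$ of two kernel integrals of the data density. Convergence rates are usually obtained by approximating this ratio separately for each smoothness class. We prove a direct and an inverse theorem that require no smoothness. Let the density be bounded above and below, either on a cube or relative to the Gaussian measure, and let $p\ge1$. Up to logarithmic factors, three properties are equivalent:

1. Networks of size $\varepsilon^{-p}$ approximate the density with squared error $\varepsilon$.
2. Networks of size $\varepsilon^{-p}$ attain excess denoising loss $\varepsilon$.
3. The denoiser trained on $m$ samples by penalized least squares has excess loss $m^{-1/(p+1)}$.

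When they hold, the resulting Denoising Diffusion Probabilistic Model (DDPM) has Kullback–Leibler (KL) risk $m^{-1/(p+1)}$. If the density may vanish, the first property gives KL risk $m^{-1/(2p+1)}$. Both exponents are minimax optimal. The denoiser is one feedforward SignReLU network without tied weights. With the Gaussian reference measure, the reductions lose only polynomial factors in the dimension.

## 1 Introduction

Diffusion models [2] generate data by applying a sequence of learned conditional means. By Bayes' rule, each conditional mean is a quotient $f_1/f_2$, whose numerator and denominator integrate the data density against a Gaussian kernel. Sun et al. [1] proposed to study DDPMs through this quotient, using the activation

$$\varrho(y)=\operatorname{SignReLU}(y)=\begin{cases}y,&y\ge0,\\ y/(1-y),&y<0,\end{cases}$$

which performs division exactly. The question behind their analysis is which distributions a neural diffusion model learns at a given rate.

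Here a *network* is a finite directed acyclic graph in which every non-input unit applies $\varrho$ or the identity to an affine function of its predecessors. All parameters are free. The *size* is the number of units, inputs included, plus the number of edges. A network has *order* $\ell\ge1$ if its depth is at most $\ell$, and its size and the absolute values of its parameters are at most $e^\ell$. In our applications the order is polylogarithmic in the inverse accuracy.

Much is known about the size needed to approximate a density, but three obstacles separate this knowledge from diffusion models. First, Gaussian convolution need not preserve the structure, such as composition, that made the density easy to approximate. Second, computing the convolution by sampling takes about $1/\varepsilon$ copies of the density network, which changes the size from $\varepsilon^{-p}$ to $\varepsilon^{-p-1}$. Third, the denominator can be arbitrarily small.

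**Related work and background.** Oko et al. [4] obtained nearly minimax rates for neural diffusion models over Besov classes. Later work weakened the assumptions or sharpened the rates, using kernel, neural and series estimators [5–8]. Factorizable densities were treated with weight-sharing networks in [9] and with ReLU networks in [10]. Cole and Lu [11] studied Barron-type log-densities relative to the Gaussian measure, and Liu et al. [12] studied shallow score networks. In [1], the division gate of [3] is combined with shallow approximation, and the resulting balance of errors has sample exponent $(d+3)/(8d+18)$. These works give sufficient conditions for particular classes. In the other direction, Chewi et al. [13] convert score estimators into density estimators with polynomial overhead. We know of no earlier necessary and sufficient condition for a rate.

**Our approach and scope.** We evaluate coarse networks many times and accurate networks only a few times. This is the multilevel Monte Carlo method of Heinrich and Giles [14, 15]. Jacot [16] used it to show that classes of functions which are "harder than Monte Carlo" to compute are convex. Freezing random samples to obtain a network also appears in [11, 17]. We apply these ideas in both directions. The direct theorem controls the multilevel error relative to a possibly vanishing denominator. The inverse theorem applies a one-sided multilevel estimator to the variational likelihood bound [18].

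The range $p\ge1$ covers all polynomial learning rates up to $m^{-1/2}$. We do not characterize faster rates, and we do not study the cost of minimizing the training objective.

**Our contributions.**

- *Direct theorem.* Network approximation rates for the density transfer to the denoiser, at all noise levels simultaneously and with constant additional depth (Theorems 1 and 2).
- *Inverse theorem.* Denoising rates transfer back to the density. This direction needs no upper or lower bound on the density (Theorem 3).
- *Learning rates.* A trained DDPM attains the optimal KL exponents with and without a density lower bound (Theorem 5 and Proposition 3). For each individual density bounded above and below, we characterize the decay of its excess loss (Theorem 6).

## 2 Analysis on $f_1/f_2$-type functions

Let $\gamma=\mathcal N(0,I_d)$, and write the data distribution as $q_0=f\gamma$. For $s\in(0,1]$, put $a_s=\sqrt{1-s^2}$ and $P_sg(z)=\mathbb E\,g(a_sz+su)$, where $u\sim\gamma$. The operator $P_s$ is self-adjoint on $L^2(\gamma)$. We study the ratio

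$$v_s(z)=\frac{f_1}{f_2},\qquad f_1=\mathbb E[u\,f(a_sz+su)],\qquad f_2=P_sf(z).\tag{1}$$

The letter $C$ denotes absolute constants that may change between lines, and $C_0,\dots,C_3$ are sufficiently large absolute constants. The notation $\tilde O$ hides constants and powers of logarithms that may depend on $f$ and $d$.

**Assumption 1.** The domain $\Omega$ is $\mathbb R^d$ or $[-1,1]^d$. For some $B\ge2$, we have $0\le f\le B$ on $\Omega$, and $f=0$ outside $\Omega$.

We call $f$ *nondegenerate* if also $f\ge1/B$ on $\Omega$. On the cube, this is the assumption of [1] with its smoothness requirement removed.

**Definition 1.** An *$(A,p,\ell)$-ladder of height $J$* for $f$ is a sequence of networks $h_0,\dots,h_J$ of order $\ell\ge1+\log(BA2^{Jp})$ such that

$$\operatorname{size}(h_j)\le A2^{jp},\qquad \int_\Omega(f-h_j)^2\,d\gamma\le2^{-j}.$$

Since inputs count towards size, $A\ge d$. We measure the effect of small denominators by

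$$\kappa(\lambda)=\max\Big\{1,\ \sup_{s\in(0,1],\,x\in\Omega}P_s\big[(P_sf+\lambda)^{-1}\big](x)\Big\},\qquad 0<\lambda\le1.$$

We also use the clipping network $c_M(y)=M-\varrho(2M-\varrho(y+M))$, applied coordinatewise.

**Theorem 1.** *Let $f$ satisfy Assumption 1 and have an $(A,p,\ell)$-ladder of height $J$, with $p\ge1$. Let $\varepsilon=2^{-J}$, $\lambda\in[\varepsilon,1]$ and $L\ge C_0\ell^2$. For every probability measure $\pi$ on $(0,1]$, there is a network $\Phi$ of order $L$ and size at most $C(J+1)A\varepsilon^{-p}$ such that*

$$\iint\big|c_L(\Phi(a_sz,s))-v_s(z)\big|^2P_sf(z)\,d\gamma(z)\,d\pi(s)\le Cd^2BL^3\big(\kappa(\lambda)\varepsilon+\lambda\big).$$

*The depth of $\Phi$ is at most $\max_j\operatorname{depth}(h_j)+C$.*

The following proposition controls the denominator, and the lemma supplies the arithmetic. Exact SignReLU products and quotients are due to [3]. We give formulas for them because we need bounds on the parameters.

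**Proposition 1.** *Always $\kappa(\lambda)\le1/\lambda$. If $f$ is nondegenerate, then $\kappa(\lambda)\le B$ for $\Omega=\mathbb R^d$, and $\kappa(\lambda)\le B(C\log(2d/\lambda))^d$ for the cube.*

**Lemma 1.** *Let $M\ge1$ and $\lambda,\eta\in(0,1]$.*

1. *Multiplication on $[-M,M]^2$ and inversion on $[1/M,\infty)$ are computed exactly by networks of size $C$ with parameters at most $(2M)^C$.*
2. *The map $c_M$ is increasing and 1-Lipschitz, fixes $[-M,M]$, and satisfies $|c_M|<M+1$. The map $\operatorname{fl}_\lambda(y)=\lambda+\frac\lambda2\varrho(2(y-\lambda)/\lambda)$ is 1-Lipschitz, fixes $[\lambda,\infty)$, and exceeds $\lambda/2$.*
3. *A network of order $\ell$ is $e^{C\ell^2}$-Lipschitz. Changing its parameters by at most $\eta$ changes its output at $x$ by at most $\eta e^{C\ell^2}(1+|x|)$.*
4. *A ReLU network of order $\ell$ is uniformly $\eta$-approximated by a network of comparable size and depth with parameters at most $e^{C\ell^2}/\eta$.*
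5. *The exponential is $\eta$-approximated on $[-M,M]$ by a network of size and order $C(M+\log(1/\eta))$.*

**Sketch proof of Theorem 1.** Write $h_J$ as the telescoping sum of the differences $h_j-h_{j-1}$. Estimate the two integrals of the $j$th difference with $2^{J-j}$ Gaussian samples. Each level then contributes squared error of order $2^{-J}$. Its size is of order $2^{J-j}A2^{jp}$, which is at most $A2^{Jp}$ because $p\ge1$. A floored division combines the two estimates. Full proofs for this section are in Appendix A.

## 3 Error Analysis of the diffusion model

### 3.1 Problem Formulation

**The Forward Process.** For independent $X\sim q_0$ and $\xi\sim\gamma$, set

$$Z_s=a_sX+s\xi,\qquad U_s=sX-a_s\xi.$$

This is an orthogonal change of variables, with $X=a_sZ_s+sU_s$. Thus $(Z_s,U_s)$ has density $f(a_sz+su)$ relative to $\gamma\otimes\gamma$, and (1) is the Bayes predictor $\mathbb E[U_s\mid Z_s=z]$. Up to sign, $U_s$ is the velocity target of [19].

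A *denoiser with cutoff $L$* is a function

$$\phi(s,z)=\mathbf 1\{s\ge e^{-L}\}\,c_L(\Phi(a_sz,s)),$$

where $\Phi:\mathbb R^{d+1}\to\mathbb R^d$ is a network of order $L$. Its size is that of $\Phi$. Its *excess denoising loss* is

$$\mathcal E(\phi)=\int_0^1\mathbb E\big|\phi(s,Z_s)-v_s(Z_s)\big|^2\,\frac{ds}s.$$

The integral includes the noise levels below the cutoff.

Write $H(g)=\int g\log g\,d\gamma$. We use de Bruijn's identity for the Ornstein–Uhlenbeck semigroup [20, Chapter 5]. Since $\nabla\log P_sf=(a_s/s)v_s$, it states that every density with $H(f)<\infty$ satisfies

$$H(f)-H(P_tf)=\int_0^t\mathbb E|v_s(Z_s)|^2\,\frac{ds}s,\qquad H(P_1f)=0.\tag{2}$$

**The Backward Process.** Fix $T\ge2$, put $\tau=L/(T-1)$, and draw $\theta$ uniformly from $(0,1)$. We use the shifted geometric schedule

$$\sigma_t=e^{-(T-t+\theta)\tau},\qquad \alpha_t=1-\sigma_t^2,\qquad \beta_t=1-\alpha_t/\alpha_{t-1}\qquad(1\le t\le T),$$

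with $\alpha_0=1$. Put $b=\sqrt{1-e^{-2\tau}}$. Starting from $\hat Z_T\sim\gamma$, and with independent $W_t\sim\gamma$, iterate

$$\hat Z_{t-1}=\sqrt{1-\beta_t}\,\hat Z_t+\sqrt{\beta_t}\,\big(b\,\phi(\sigma_t,\hat Z_t)+W_t\big).\tag{3}$$

This is the DDPM sampler with variances $\beta_t$ and data prediction $a_sz+s\phi(s,z)$. Let $p_\phi$ be the law of $\hat Z_0$ given $\theta$.

**Excess KL Risk.** The next proposition reduces the KL risk to the denoising loss. It is proved in Appendix D.1.

**Proposition 2.** *If $H(f)<\infty$, every denoiser with cutoff $L$ satisfies*

$$\mathbb E_\theta D_{KL}(q_0\|p_\phi)\le\mathcal E(\phi)+\frac{L\,H(f)}{T-1}.$$

### 3.2 Approximation Error

We first pass from densities to denoisers.

**Theorem 2 (direct theorem).** *Under the hypotheses of Theorem 1, there is a denoiser with cutoff $L$ and size at most $C(J+1)A\varepsilon^{-p}$ such that*

$$\mathcal E(\phi)\le Cd^2BL^4\big(\kappa(\lambda)\varepsilon+\lambda\big).$$

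The converse does not use Assumption 1. For $y\ge0$ and $h\in\mathbb R$, define

$$\Psi(y,h)=y\log y-yh-y+e^h\ \ge\ (\sqrt y-e^{h/2})^2.\tag{4}$$

The inequality follows by applying $\log t\le t-1$ to $t=e^{h/2}/\sqrt y$.

**Theorem 3 (inverse theorem).** *Let $f$ be any density with $H(f)<\infty$. Let $p\ge1$, $\varepsilon=2^{-J}$ and $L\ge C_0(1+\log(A2^{Jp}))$. Suppose that denoisers $\phi_0,\dots,\phi_J$, with cutoffs at most $L$, satisfy*

$$\operatorname{size}(\phi_j)\le A2^{jp},\qquad \mathcal E(\phi_j)\le2^{-j}.$$

*Then there is a network $h$ of order $CL$ and size at most $CdL^3(J+1)A\varepsilon^{-p}$ such that*

$$\int_{[-L,L]^d}\Psi(f,h)\,d\gamma\le CdL^3\varepsilon.$$

If $q_0$ is supported in $[-L,L]^d$, the left side bounds the KL divergence from $q_0$ to the distribution on that box proportional to $e^h\gamma$.

**Sketch proof of Theorems 2 and 3.** Theorem 2 follows from Theorem 1, once (2) is used to bound the loss below the cutoff. For Theorem 3, the denoising loss evaluated at a single point $x$ gives an approximate log-density. We estimate it by multilevel sampling and subtract a quadratic correction. The correction keeps the estimate from creating mass where the denoisers have no accuracy guarantee. See Appendix B.

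**Definition 2.** A bounded function $f$ belongs to $\mathcal A_p$ if there is a $K$ with the following property. For every $\varepsilon\in(0,1]$, with $\ell=K\log^K(e/\varepsilon)$, some network $h$ of order $\ell$ and size at most $\ell\varepsilon^{-p}$ satisfies $\int_\Omega(f-h)^2d\gamma\le\varepsilon$.

A density belongs to $\mathcal D_p$ if, with the same quantifiers, some denoiser of cutoff at most $\ell$ and size at most $\ell\varepsilon^{-p}$ satisfies $\mathcal E(\phi)\le\varepsilon$.

**Corollary 1.** *Let $p\ge1$. Among densities satisfying Assumption 1,*

$$\mathcal D_p\subseteq\mathcal A_p\subseteq\mathcal D_{2p}.$$

*Among nondegenerate densities, $\mathcal A_p=\mathcal D_p$.*

The same classes govern autoregressive models. Let $f^{[i]}$ be obtained from $f$ by integrating the last $d-i$ coordinates against the Gaussian measure.

**Corollary 2.** *Let $f$ be nondegenerate and $p\ge1$. Then $f\in\mathcal D_p$ if and only if all the conditional densities $f^{[i]}/f^{[i-1]}$ belong to $\mathcal A_p$.*

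### 3.3 Estimation Error

Let $x_1,\dots,x_m$ be i.i.d. samples from $q_0$. For each sample, draw one $\xi_i\sim\gamma$ and one noise level $s_i$ from

$$\pi_L(ds)=\frac{ds}{Ls},\qquad e^{-L}\le s\le1,$$

and form the corresponding pair $(Z_i,U_i)$. Let $\mathcal F_L$ be the finite set of denoisers with cutoff $L$ whose parameters are integer multiples of $e^{-C_1L^2}$. Define

$$\hat\phi\in\operatorname*{argmin}_{\phi\in\mathcal F_L}\Big\{\frac1m\sum_{i=1}^m|U_i-\phi(s_i,Z_i)|^2+\frac{C_2dL^4\operatorname{size}(\phi)}m\Big\}.\tag{5}$$

The estimator does not use $p$, the ladder, or the architecture constructed in Theorem 1.

**Theorem 4.** *Under Assumption 1, if $L\ge C_0\log(mdB)$, then*

$$\mathbb E\Big[\mathcal E(\hat\phi)+\frac{dL^5\operatorname{size}(\hat\phi)}m\Big]\le C_3\inf_\phi\Big\{\mathcal E(\phi)+\frac{dL^5\operatorname{size}(\phi)}m\Big\},$$

*where the infimum is over all denoisers with cutoff $L$.*

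The proof is a standard model selection argument and is given in Appendix C.

### 3.4 Excess KL Risk

We now combine the approximation and estimation bounds. Let $\hat p_0=p_{\hat\phi}$, with any number of steps $T\ge\sqrt m+1$.

**Theorem 5.** *Let $f$ satisfy Assumption 1 and have an $(A,p,\ell)$-ladder of height $\lceil\log_2m\rceil$. If $p\ge1$, $m\ge A$ and $L\ge C_0\ell^2$, then both $\mathbb E\,\mathcal E(\hat\phi)$ and $\mathbb E\,D_{KL}(q_0\|\hat p_0)$ are at most*

$$Cd^2BL^6\min\Big\{\kappa(1/m)\Big(\frac Am\Big)^{\frac1{p+1}},\ \Big(\frac Am\Big)^{\frac1{2p+1}}\Big\}.$$

*Proof.* For dyadic $\varepsilon\in[1/m,1]$ and $\lambda\in[\varepsilon,1]$, Theorems 2 and 4 give

$$\mathbb E\,\mathcal E(\hat\phi)\le Cd^2BL^6\big(\kappa(\lambda)\varepsilon+\lambda+A\varepsilon^{-p}/m\big).$$

For the first bound, round $(A/m)^{1/(p+1)}$ up to a dyadic $\varepsilon$, take $\lambda=\varepsilon$, and use that $\kappa$ is nonincreasing. For the second, round up $(A/m)^{2/(2p+1)}$, take $\lambda=\sqrt\varepsilon$, and use $\kappa(\lambda)\le1/\lambda$. Proposition 2 adds at most $L\log B/\sqrt m$ to the KL risk, which is absorbed. ∎

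For nondegenerate $f\in\mathcal A_p$, the single choice $L=e^{\sqrt{\log m}}$ therefore gives risk $m^{-1/(p+1)+o(1)}$ without any knowledge of $f$. Our main theorem adds the converse for each individual target.

**Theorem 6.** *Let $f$ satisfy Assumption 1 and be nondegenerate, and let $p\ge1$. The following are equivalent.*

1. *$f\in\mathcal A_p$.*
2. *$f\in\mathcal D_p$.*
3. *For some $k\ge3$, the estimator (5) with $L=(\log m)^k$ satisfies $\mathbb E\,\mathcal E(\hat\phi)=\tilde O(m^{-1/(p+1)})$.*

*When they hold, the third statement holds for every sufficiently large $k$, and*

$$\mathbb E\,D_{KL}(q_0\|\hat p_0)=\tilde O\big(m^{-1/(p+1)}\big).$$

Neither exponent in Theorem 5 can be improved by any estimator.

**Proposition 3.** *For every $d$ and $p\ge1$, there is a class of densities on the cube, with common $B$ and a common constant $K$ in the definition of $\mathcal A_p$, whose minimax KL risk is at least $c\,m^{-1/(2p+1)}$. There is such a class of nondegenerate densities whose minimax KL risk is at least $c\,m^{-1/(p+1)}$. Here $c>0$ does not depend on $m$.*

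Both results are proved in Appendix D.

**Discussion on particular classes.** By Lemma 1, known ReLU approximation theorems supply ladders. On the cube they may be applied to the Lebesgue density, because multiplication by $(2\pi)^{d/2}e^{|x|^2/2}$ has polylogarithmic cost. We list three consequences for nondegenerate densities.

- *Densities with jumps.* Piecewise $C^\nu$ functions with $C^\nu$ interfaces, in the sense of [22], are approximated to squared $L^2$ error $\varepsilon$ by fixed-depth networks with $O(\varepsilon^{-(d-1)/\nu})$ polynomially bounded weights. For $\nu\le d-1$, the KL risk is $\tilde O(m^{-\nu/(\nu+d-1)})$.

- *Compositions.* Consider the compositions of [21], with $t_i$-variate components and effective smoothness $\nu_i^*$. They are approximated to uniform error $\sqrt\varepsilon$ with logarithmic depth and $\tilde O(\varepsilon^{-p})$ bounded weights, where $p=\max_it_i/(2\nu_i^*)$. When $p\ge1$, the KL risk is $\tilde O(\max_im^{-2\nu_i^*/(2\nu_i^*+t_i)})$, the regression rate of [21].

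- *Kernel-induced and Barron densities.* Let $\Omega=\mathbb R^d$ and $f(x)=\int(w\cdot x+w_0)_+\,d\mu$, where $|w|^2+w_0^2\le1$ and $\mu$ has total variation at most $M\ge1$. Sampling $n$ neurons gives squared error at most $M^2/n$ [23]. Hence $p=1$ and $A=CdM^2$. For $m\ge A$ and $L=C\log^2(mB)$, the KL risk is at most
$$Cd^{5/2}B^2ML^6/\sqrt m.$$
Functions in the kernel class of [1] have such a representation on the cube. By Lemma 1, the rate $\tilde O(m^{-1/2})$ holds for these functions, their exponentials, and their ratios with denominator bounded below.

## 4 Conclusion

For densities bounded above and below, denoising has the same network complexity as approximating the density, throughout the range $p\ge1$. This complexity determines the decay of the excess loss of the trained denoiser, and it gives the minimax KL exponent. In this range, a network approximation theorem yields a diffusion guarantee without further analysis of the score.

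The converse statements concern the denoising loss. They do not exclude a good sampler built from inaccurate denoisers. For $p<1$, our argument gives only the rate corresponding to $p=1$.

## Appendix A. Analysis on $f_1/f_2$-type functions

### A.1 Proof of Lemma 1

For $y\ge1/M$, we have $1/y=M(1+\varrho(1-My))$. Consequently

$$Q(y)=y^2+y=\Big(\frac1y-\frac1{y+1}\Big)^{-1}$$

is computed exactly on $[1,5M]$. For $|x|,|y|\le M$,

$$2xy=Q(3M+x+y)-Q(3M+x)-Q(3M+y)+Q(3M).$$

This proves part 1. Part 2 holds because $\varrho$ is increasing, 1-Lipschitz, greater than $-1$, and the identity on $[0,\infty)$.

In a network of order $\ell$, values and errors grow by a factor of at most $e^{C\ell}$ per layer, and there are at most $\ell$ layers. This gives part 3. It also gives part 4, since

$$|\varrho(Ky)/K-y_+|\le1/K\qquad\text{for all }y\in\mathbb R,\ K>0.\tag{6}$$

For part 5, evaluate the Taylor polynomial of degree $C(M+\log(1/\eta))$ in the form $1+y(1+\frac y2(1+\cdots))$. All intermediate values are at most $e^M$ in absolute value, so part 1 applies. ∎

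### A.2 Proof of Proposition 1

Only the cube needs an argument. Let $\varphi$ be the one-dimensional standard normal density. An interval of length one with endpoint $t$ has Gaussian measure at least $\varphi(t)/(e(1+|t|))$. To see this, integrate over its subinterval of length $1/(1+|t|)$ adjacent to $t$.

Fix $x\in\Omega$, and put $z=a_sx+s\xi$ and $u^0=sx-a_s\xi$. Then $a_sz+su=x+s(u-u^0)$. The $i$th coordinate of this point lies in $[-1,1]$ whenever $u_i$ lies in a suitable unit interval with endpoint $u_i^0$. Moreover $(u_i^0)^2\le1+\xi_i^2$. Therefore

$$P_sf(z)\ge\frac1B\prod_{i=1}^d\frac{\varphi(\xi_i)}{e^{3/2}(2+|\xi_i|)}.$$

Take $r=\sqrt{2\log(2d/\lambda)}$, so that $\mathbb P(\|\xi\|_\infty>r)\le\lambda$. Splitting on this event gives

$$\mathbb E_\xi(P_sf(z)+\lambda)^{-1}\le1+B\big(2r\,e^{3/2}(2+r)\big)^d\le B(C\log(2d/\lambda))^d.\qquad∎$$

### A.3 Proof of Theorem 1

Write $\kappa=\kappa(\lambda)$.

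**Step 1: localization.** If $\Omega=\mathbb R^d$, set $\chi_0=\chi=1$. For the cube, put $\delta=\varepsilon/(9dB^2)$ and

$$\chi_0(x)=\Big(1-\frac1\delta\sum_i\big[(x_i-1+\delta)_++(-x_i-1+\delta)_+\big]\Big)_+.$$

This function takes values in $[0,1]$ and vanishes outside $\Omega$. On $\Omega$ it equals one except on a set of Gaussian measure at most $d\delta$. By (6), it is uniformly approximated within $\varepsilon/(B+1)$ by a network $\chi$ of constant depth, size $Cd$, and parameters at most $e^{C\ell}$.

Set $g_j=\chi\,c_B(h_j)$. This is a network of order $C\ell$ and size at most $CA2^{jp}$. It differs by at most $\varepsilon$ from $\chi_0c_B(h_j)$. The latter function vanishes outside $\Omega$ and has squared $L^2(\gamma)$ distance at most $2\cdot2^{-j}$ from $f$.

The weight $w_s=P_s[(f_2+\lambda)^{-1}]$ is at most $\kappa$ on $\Omega$ and at most $1/\varepsilon$ everywhere. By self-adjointness,

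$$\int\frac{P_s[(g_j-f)^2]}{f_2+\lambda}\,d\gamma=\int(g_j-f)^2w_s\,d\gamma\le4\kappa2^{-j}+2\varepsilon\le6\kappa2^{-j}.\tag{7}$$

**Step 2: multilevel sampling.** Put $g_{-1}=0$, $D_j=g_j-g_{j-1}$ and $K_j=2^{J-j}$. Let

$$r=\sqrt{2\log(2dB^2/\varepsilon^2)},\qquad \zeta(u)=(1,u)\,\mathbf 1\{\|u\|_\infty\le r\}\in\mathbb R^{1+d}.$$

Note that $r^2\le C\ell$. With independent $u_{ji}\sim\gamma$, define

$$\hat F(s,z)=(\hat f_2,\hat f_1)=\sum_{j=0}^J\frac1{K_j}\sum_{i=1}^{K_j}\zeta(u_{ji})\,D_j(a_sz+su_{ji}).\tag{8}$$

Write $F=(f_2,f_1)$. The mean of $\hat F$ is $\mathbb E[\zeta(u)g_J(a_sz+su)]$. The functions $1,u_1,\dots,u_d$ are orthonormal in $L^2(\gamma)$, and $B^2\mathbb P(\|u\|_\infty>r)\le\varepsilon^2$. Bessel's inequality therefore gives

$$|\mathbb E\hat F-F|^2\le2P_s[(g_J-f)^2]+2\varepsilon^2.$$

By independence,

$$\mathbb E|\hat F-\mathbb E\hat F|^2\le(1+dr^2)\sum_jK_j^{-1}P_s[D_j^2].$$

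From (7) and $\int f^2w_s\,d\gamma\le B\kappa$, we get $\int D_j^2w_s\,d\gamma\le CB\kappa2^{-j}$ for all $j\ge0$. Since $J+1\le C\ell$, it follows for every $s$ that

$$\mathbb E\int\frac{|\hat F-F|^2}{f_2+\lambda}\,d\gamma\le Cd\ell^2B\kappa\varepsilon.\tag{9}$$

**Step 3: division.** Define $\Phi=\hat f_1/\operatorname{fl}_\lambda(\hat f_2)$ and $\hat v=c_L(\Phi)$.

The vector $v=v_s(z)$ is the mean of a distribution whose density relative to $\gamma$ is at most $B/f_2$. Jensen's inequality applied to $e^{\langle v,u\rangle}$ gives $|v|^2\le\log(B/f_2)+|v|^2/2$. Hence

$$|v|^2\le2\log(B/f_2).\tag{10}$$

Suppose first that $f_2\ge\lambda$. Then $|v|\le L$, so $c_L(v)=v$. If $|\hat f_2-f_2|\le f_2/2$, the number $y=\operatorname{fl}_\lambda(\hat f_2)$ satisfies $|y-f_2|\le|\hat f_2-f_2|$ and $y\ge f_2/2$. Thus

$$|\hat v-v|\le\frac{|\hat f_1-f_1-v(y-f_2)|}y\le\frac{2(1+L)|\hat F-F|}{f_2}.$$

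If $|\hat f_2-f_2|>f_2/2$, use $|\hat v-v|^2\le d(2L+1)^2$ instead. In both cases,

$$f_2|\hat v-v|^2\le CdL^2\,\frac{|\hat F-F|^2}{f_2+\lambda}.$$

Now suppose that $f_2<\lambda$. The function $y\log(eB/y)$ is increasing on $(0,B]$, so (10) gives $f_2|\hat v-v|^2\le CdL^2\lambda$.

Integrate these bounds against $\gamma\otimes\pi$ and apply (9). The asserted error bound holds in expectation over the $u_{ji}$, and therefore for some realization. Fix it.

**Step 4: complexity.** Delete the terms of (8) for which $\zeta(u_{ji})=0$. Each remaining argument $a_sz+su_{ji}$ is a linear function of the input $(a_sz,s)$ with $2d$ coefficients. The coordinates of $\hat F$ and the reciprocal of $\operatorname{fl}_\lambda(\hat f_2)$ are bounded by $e^{C\ell}$ everywhere, so Lemma 1 performs the division exactly. The total size is at most

$$C\sum_{j=0}^J2^{J-j}A2^{jp}\le C(J+1)A2^{Jp}.$$

Only a constant number of layers has been added, and all parameters are at most $e^{C\ell}$. ∎

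## Appendix B. Approximation error

### B.1 Proof of Theorem 2

Apply Theorem 1 with $\pi=\pi_L$ and multiply by $L$. This bounds the part of $\mathcal E(\phi)$ above the cutoff.

Put $s=e^{-L}$. By (2), the remaining part is

$$H(f)-H(P_sf)=\int\big(P_s[f\log f]-f_2\log f_2\big)\,d\gamma.$$

Let $V(z)=\operatorname{Var}_uf(a_sz+su)$. The integrand is at most $V/f_2$, by $\log y\le y-1$. It is also at most $f_2\log(B/f_2)$. Splitting at $f_2=\lambda$, we obtain

$$H(f)-H(P_sf)\le2\int\frac V{f_2+\lambda}\,d\gamma+\lambda\log(eB/\lambda).$$

Bounding the variance by the mean squared distance to $g_J(a_sz)$ gives

$$V\le2P_s[(f-g_J)^2]+2ds^2\operatorname{Lip}(g_J)^2.$$

The last term is at most $\varepsilon^2$, by Lemma 1 and $L\ge C_0\ell^2$. By (7), the loss below the cutoff is at most $C(\kappa(\lambda)\varepsilon+L\lambda)$. ∎

### B.2 Proof of Theorem 3

**Step 1: an approximate log-density.** For $x,\xi\in\mathbb R^d$, put $z=a_sx+s\xi$ and $u=sx-a_s\xi$. With $\phi_{-1}=0$, define

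$$\psi_j(x;s,\xi)=2\langle\phi_j(s,z),u\rangle-|\phi_j(s,z)|^2,\qquad G(x)=\int_0^1\mathbb E_\xi\,\psi_J(x;s,\xi)\,\frac{ds}s.$$

The function $G$ has at most linear growth. Conditioning on $Z_s$, completing the square and using (2) gives

$$\int Gf\,d\gamma=H(f)-\mathcal E(\phi_J).$$

The same calculation with any other density $g$ of finite entropy gives $\int Gg\,d\gamma\le H(g)$. Taking $g=e^G/\int e^Gd\gamma$ shows that $\int e^Gd\gamma\le1$. Hence

$$\int\Psi(f,G)\,d\gamma\le\mathcal E(\phi_J)\le\varepsilon.\tag{11}$$

**Step 2: differences between levels.** From now on, $x\in[-L,L]^d$. For $(s,\xi)\sim\pi_L\otimes\gamma$, set

$$Y_j(x)=L\,\mathbf 1\{\|\xi\|_\infty\le L\}\,(\psi_j-\psi_{j-1}).$$

We have $\psi_j-\psi_{j-1}=\langle\phi_j-\phi_{j-1},\,2u-\phi_j-\phi_{j-1}\rangle$. On the indicated event, all coordinates of $u$, $\phi_j$ and $\phi_{j-1}$ are bounded by $2L$. Thus

$$|Y_j|\le8\sqrt d\,L^2|\phi_j-\phi_{j-1}|\le R,\qquad R:=32dL^3.$$

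For $j\ge1$, the first inequality yields

$$\int_{[-L,L]^d}\mathbb EY_j^2\,dq_0\le128dL^3\big(\mathcal E(\phi_j)+\mathcal E(\phi_{j-1})\big)\le12R\,2^{-j}.\tag{12}$$

By telescoping and Cauchy–Schwarz,

$$\Big|\sum_{j=0}^J\mathbb EY_j(x)-G(x)\Big|\le Cd^{3/2}L^3e^{-L^2/4}\le\varepsilon.\tag{13}$$

The last step uses $A\ge d$ and the lower bound on $L$.

**Step 3: a one-sided estimate.** Let $K_j=\lceil2R\rceil2^{J-j}$. Take $K_j$ copies $Y_{ji}$ of $Y_j$, with all pairs $(s,\xi)$ drawn independently. Define

$$h(x)=-\varepsilon+\sum_{j=0}^J\sum_{i=1}^{K_j}\Big(\frac{Y_{ji}(x)}{K_j}-\frac{Y_{ji}(x)^2}{K_j^2}\Big).$$

Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, independence and (13) give

$$\mathbb Ee^{h(x)}\le e^{-\varepsilon}\prod_j\Big(1+\frac{\mathbb EY_j(x)}{K_j}\Big)^{K_j}\le e^{G(x)}.$$

Also $\mathbb Eh\ge G-2\varepsilon-\sum_j\mathbb EY_j^2/K_j$. Therefore, pointwise on the box,

$$\mathbb E\,\Psi(f,h)\le\Psi(f,G)+f\Big(2\varepsilon+\sum_j\mathbb EY_j^2/K_j\Big).$$

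Integrate over the box. Use $\Psi\ge0$ and (11) for the first term, (12) for $j\ge1$, and $Y_0^2\le R^2$. The result is at most $(3+6J+R/2)\varepsilon\le CdL^3\varepsilon$. Fix a realization that satisfies this bound.

**Step 4: complexity.** For fixed $(s,\xi)$, both $z$ and $u$ are coordinatewise affine in $x$. Each $\phi_j(s,\cdot)$ is either zero or a network. By Lemma 1, $Y_{ji}$ and its square are computed exactly on the box with size $CA2^{jp}$. Summing over $i$ and $j$, and using $p\ge1$, gives the stated size and order. ∎

### B.3 Proof of Corollary 1

If $f\in\mathcal A_p$, it has ladders of every height $J$, with $A$ and $\ell$ polynomial in $J+1$. Theorem 2 with $\lambda=\sqrt\varepsilon$ gives size $\tilde O(\varepsilon^{-p})$ and loss $\tilde O(\sqrt\varepsilon)$. For nondegenerate $f$, the choice $\lambda=\varepsilon$ and Proposition 1 give loss $\tilde O(\varepsilon)$. Decreasing $\varepsilon$ by a polylogarithmic factor proves the two direct inclusions.

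If $f\in\mathcal D_p$, Theorem 3 applies with $A$ and $L$ polynomial in $J+1$. Let $h$ be the resulting network, put $M=\log(4B/\varepsilon)$, and set $g=c_B(\exp(c_M(h)))$. We claim that

$$|g-f|\le3\sqrt B\,|\sqrt f-e^{h/2}|+\varepsilon.$$

If $e^h\le4B$, the inner clipping changes $e^h$ by at most $\varepsilon$. The claim then follows by factoring $e^h-f$, since $c_B$ is 1-Lipschitz and fixes $f$. If $e^h>4B$, then $|g-f|\le2B$ and $|\sqrt f-e^{h/2}|\ge\sqrt B$.

The complement of $[-L,L]^d$ has Gaussian measure at most $\varepsilon$, and $|g-f|\le2B$ there. By (4),

$$\int(g-f)^2d\gamma\le CB^2dL^3\varepsilon.$$

Replacing the exponential by the network of Lemma 1 proves $f\in\mathcal A_p$. ∎

### B.4 Proof of Corollary 2

By Corollary 1, we may replace $\mathcal D_p$ by $\mathcal A_p$. Suppose $f\in\mathcal A_p$. In (8), omit the factor $\zeta$ and evaluate $D_j$ at $(x_1,\dots,x_i,u_{i+1},\dots,u_d)$. Step 1 of Appendix A.3 gives $\|g_j-f\|_{L^2(\gamma)}^2\le6\cdot2^{-j}$. The same bias and variance calculation shows that this sum approximates $f^{[i]}$ with expected squared error at most $CB(J+1)\varepsilon$. Hence $f^{[i]}\in\mathcal A_p$.

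On $\Omega$, these marginals lie between $2^{-d}/B$ and $B$. By the clipping, flooring and arithmetic gates, $\mathcal A_p$ is closed under products and under division by functions bounded below. Thus each conditional density belongs to $\mathcal A_p$. Conversely, $f$ is their product. ∎

## Appendix C. Estimation Error

**Proof of Theorem 4.** Write $\|g\|^2=\mathbb E|g(s,Z_s)|^2$ with $s\sim\pi_L$, and let $\operatorname{pen}(\phi)$ be the penalty in (5). For denoisers with cutoff $L$, the loss $\mathcal E(\phi)$ equals $L\|\phi-v\|^2$ plus a nonnegative term that does not depend on $\phi$.

We have $\mathbb E|Z_s|^2\le Bd$. By Lemma 1, rounding parameters towards zero changes a denoiser by at most $1/m$ in squared norm. It therefore suffices to compare $\hat\phi$ with a fixed $\phi\in\mathcal F_L$. Counting graphs and parameters shows that $\mathcal F_L$ has at most $e^{CSL^2}$ members of size $S$.

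Let $U'=U\mathbf 1\{\|U\|_\infty\le L\}$ and $v'=\mathbb E[U'\mid s,Z_s]$. The law of $U$ is bounded by $B\gamma$, so

$$\mathbb P(U\ne U')\le m^{-2},\qquad \|v-v'\|^2\le\mathbb E|U-U'|^2\le1/m.$$

For $g\in\mathcal F_L$, put $W_g=|U'-g|^2-|U'-v'|^2$ and $\mathcal R(g)=\mathbb EW_g=\|g-v'\|^2$. Then

$$|W_g|\le CdL^2,\qquad \mathbb EW_g^2\le CdL^2\,\mathcal R(g).$$

Apply Bernstein's inequality with exponent a large multiple of $L^2\operatorname{size}(g)$, and take a union bound. With probability at least $1-1/m$, the sample means satisfy

$$|\overline W_g-\mathcal R(g)|\le\tfrac12\mathcal R(g)+\tfrac12\operatorname{pen}(g)\qquad\text{for all }g\in\mathcal F_L.$$

If in addition $U_i=U_i'$ for all $i$, then $\hat\phi$ minimizes $\overline W_g+\operatorname{pen}(g)$. Consequently

$$\mathcal R(\hat\phi)+\operatorname{pen}(\hat\phi)\le3\big(\mathcal R(\phi)+\operatorname{pen}(\phi)\big).$$

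The exceptional event has probability at most $2/m$. On it, $\mathcal R(\hat\phi)\le CdL^2$, and comparison with the zero denoiser gives

$$\operatorname{pen}(\hat\phi)\le\operatorname{pen}(0)+dL^2+\frac1m\sum_i|U_i-U_i'|^2.$$

Since $\operatorname{pen}(0)\le2\operatorname{pen}(\phi)$, this event contributes at most $C\operatorname{pen}(\phi)$ in expectation. Replace $v'$ by $v$, multiply by $L$, and add the common term below the cutoff. ∎

## Appendix D. Excess KL Risk

### D.1 Proof of Proposition 2

Fix $\theta$. In this proof, $(Z_t)_{t=0}^T$ denotes the forward chain $Z_t=\sqrt{1-\beta_t}Z_{t-1}+\sqrt{\beta_t}\,\xi_t$. Let $\mathbb Q$ and $\Gamma$ be its laws when $Z_0\sim q_0$ and $Z_0\sim\gamma$, respectively. Then $d\mathbb Q/d\Gamma=f(Z_0)$. Put

$$R_t=(Z_{t-1}-\sqrt{1-\beta_t}Z_t)/\sqrt{\beta_t}.$$

Under $\Gamma$, the vectors $Z_T,R_T,\dots,R_1$ are independent standard Gaussians. The law $\mathbb P_\phi$ of (3) therefore satisfies

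$$\log\frac{d\mathbb P_\phi}{d\Gamma}=\sum_{t=2}^T\Big(b\langle\phi(\sigma_t,Z_t),R_t\rangle-\frac{b^2}2|\phi(\sigma_t,Z_t)|^2\Big).$$

The term $t=1$ is absent because $\sigma_1<e^{-L}$.

For $t\ge2$, the Gaussian bridge formula gives

$$\mathbb E_{\mathbb Q}[R_t\mid Z_0,Z_t]=\frac{\sqrt{\alpha_{t-1}\beta_t}}{\sigma_t}\cdot\frac{Z_0-\sqrt{\alpha_t}Z_t}{\sigma_t}.$$

The first factor equals $\sqrt{1-\sigma_{t-1}^2/\sigma_t^2}=b$. Thus $\mathbb E_{\mathbb Q}[R_t\mid Z_t]=b\,v_{\sigma_t}(Z_t)$, and

$$D_{KL}(\mathbb Q\|\mathbb P_\phi)=H(f)-\frac{b^2}2\sum_{t=2}^T\mathbb E\Big(|v_{\sigma_t}(Z_t)|^2-|\phi(\sigma_t,Z_t)-v_{\sigma_t}(Z_t)|^2\Big).$$

Averaging over $\theta$ turns the sum into an integral over $[e^{-L},1]$ against $ds/(\tau s)$. Put $c=b^2/(2\tau)\in[1-\tau,1]$. By (2),

$$\mathbb E_\theta D_{KL}(\mathbb Q\|\mathbb P_\phi)=c\,\mathcal E(\phi)+(1-c)H(f).$$

The data processing inequality finishes the proof. ∎

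### D.2 Proof of Theorem 6

Statements 1 and 2 are equivalent by Corollary 1. Theorem 5 and Proposition 1 show that statement 1 implies statement 3 for every large $k$, together with the KL bound.

Assume statement 3. We must bound the size of the trained network. We do so by comparing two sample sizes, as in maxiset arguments for model selection [25].

Fix an integer $N\ge4C_3^2$, and let $m$ run through large powers of $N$. Write $\hat\phi_m$ for the estimator, $L=(\log m)^k$ and $L'=(\log(m/N))^k$. Since $k\ge3$, we have $L-L'\ge3\log m$ for large $m$.

Let $\phi$ be a denoiser with cutoff $L'$. Multiply its clipped network by the ramp

$$y_+-(y-1)_+,\qquad y=m(e^{L'}s-1),$$

implemented through (6) with $K=m$. For large $m$, this defines a denoiser $\phi'$ with cutoff $L$ and size at most $\operatorname{size}(\phi)+Cd$. Outside an interval of logarithmic length at most $1/m$, it differs from $\phi$ by at most $C\sqrt d\,L/m$. Hence

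$$\mathcal E(\phi')\le2\mathcal E(\phi)+CdL^3/m.$$

Apply Theorem 4 with this competitor, for each realization of $\phi=\hat\phi_{m/N}$, and average. With $S_m=\mathbb E\operatorname{size}(\hat\phi_m)$, statement 3 gives

$$S_m\le C_3S_{m/N}+\tilde O\big(m^{p/(p+1)}\big).$$

Since $N^{p/(p+1)}\ge\sqrt N\ge2C_3$, iteration yields $S_m=\tilde O(m^{p/(p+1)})$.

By Markov's inequality, some realization of $\hat\phi_m$ has both size $\tilde O(m^{p/(p+1)})$ and loss $\tilde O(m^{-1/(p+1)})$. Its cutoff is polylogarithmic in $m$. As $m$ runs through a geometric sequence, this proves $f\in\mathcal D_p$. ∎

### D.3 Proof of Proposition 3

Put $\nu=d/(2p)$, and consider Lebesgue densities in a sufficiently large $\nu$-Hölder ball on the cube. By the approximation result of [21] quoted in Section 3.4, they belong to $\mathcal A_p$ with a common constant. For the subclass bounded below by a small positive constant, the minimax KL risk has order $m^{-2\nu/(2\nu+d)}=m^{-1/(p+1)}$ [24].

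For densities that may vanish, we use Assouad's construction. In one half of the cube, take $n\asymp\delta^{-d}$ disjoint pairs of cells of side $\delta$. In each pair, independently choose one cell uniformly at random, and place in it a rescaled smooth bump of mass $w\asymp\delta^{\nu+d}$. Put the remaining mass in a fixed smooth profile on the other half of the cube. These densities lie in a fixed Hölder ball. For large $m$, choose $\delta$ so that $w=1/(2m)$.

Each pair receives no observation with probability at least $1/2$. In that case its two possible bumps $g,g'$ remain equally likely given the data. For any estimated density $\hat p$, integrating over the pair gives

$$\int(\sqrt g-\sqrt{\hat p})^2+\int(\sqrt{g'}-\sqrt{\hat p})^2\ge\frac12\int(\sqrt g-\sqrt{g'})^2=w.$$

Summing over pairs, the Bayes risk in squared Hellinger distance is at least

$$nw/4\asymp m^{-\nu/(\nu+d)}=m^{-1/(2p+1)}.$$

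The KL divergence dominates the squared Hellinger distance. ∎
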